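# Exact $L_1$ Convergence Rates of Trimmed Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $\mu$ on $R^d$ with density $f$. For $1\le k<n$, let $a_k(x)$ be the distance from $x$ to its $(k+1)$-th nearest observation. Fix an integer $\ell\ge1$. Unless another degree is named, a polynomial will mean one of degree at most $\ell$. Let $K$ be a bounded kernel, vanishing off the open unit ball, with $\int KP=P(0)$ for every polynomial $P$. The nearest neighbor estimate, in the form used by Moore and Yackel [2], is

$$\tilde f_k(x)=\frac1{na_k(x)^d}\sum_{i=1}^nK\Big(\frac{X_i-x}{a_k(x)}\Big).\tag{1}$$

For $\ell=1$ and the uniform kernel, this is the estimate of Loftsgaarden and Quesenberry [1]. It decays like $|x|^{-d}$ and is never integrable, so we discard it where almost all the neighbors lie in the outer part of their ball.

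Balls are open, and $aB$ is the ball concentric with $B$ and of $a$ times its radius. Fix $\kappa>0$ such that $\int_{B/2}|P|\ge3\kappa\int_B|P|$ for all balls $B$ and polynomials $P$. Let $N_k(x)$ count the observations in $B(x,a_k(x)/2)$, and put

$$\hat f_k(x)=\tilde f_k(x)\,1\{N_k(x)\ge\kappa k\},\qquad W_k(x)=\frac{N_k(x)}{na_k(x)^d}.\tag{2}$$

Strong uniform consistency of the estimate of [1] was proved by Devroye and Wagner [3]. Chen [4] then obtained two results for densities on the line satisfying a Lipschitz condition of order $\delta\le1$:

1. With a suitable $k$, the uniform error is of order at most $n^{-\delta/(1+3\delta)}$, apart from a logarithmic factor.

2. There is one such density for which no choice of $k$ gives a better exponent.

Kernel estimates have the exponent $\delta/(1+2\delta)$ on this class. In the other direction, Zhao and Lai [5] proved that the nearest neighbor estimate has the optimal $L_1$ rate, over the support, for Lipschitz densities bounded above and below on a bounded support. For unbounded supports they analysed modified estimates, assuming that the derivatives decay with the density and that the tail obeys a polynomial bound. To our knowledge, the densities for which the method attains a given $L_1$ rate have not been characterized.

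The estimate (1) commutes with changes of scale, while Chen's loss and Lipschitz constant both depend on the unit of length. This suggests examining his exponent with a loss and classes that are scale-free as well. We therefore use the $L_1$ distance, as in [6], in place of the uniform one. We shall characterize the densities that have a given rate, and find scale-free classes on which a single $k$ is optimal although kernel estimates are not uniformly consistent. Chen's exponent reappears on the largest classes, where a local choice of $k$ restores the optimal rate.

Smoothness will be measured on balls of given probability, not of given radius. Put

$$e(B)=\min_P\int_B|f-P|,\qquad \omega(t)=\sup\sum_ie(B_i),\tag{3}$$

where the supremum is over finite families of disjoint balls with $\mu(B_i)\le t$. Note that $e(B)\le\mu(B)$. We use two kinds of classes, both invariant under translations, rotations and dilations.

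a. Let $s>0$, $q\ge1$ and $1/p=1/q+s/d$. The class $\mathscr F_{s,q}(M)$ consists of the densities whose root $\zeta=f^{1/q}$ satisfies, for $x,y$ outside a null set,

$$|\zeta(y)-P_x(y)|\le(g(x)+g(y))\,|x-y|^s,\qquad \|g\|_p\le M.\tag{4}$$

Here $g\ge0$, and $P_x$ is a polynomial of degree less than $s$. For $d=q=1$ and $s=\delta$, these classes contain Chen's densities of bounded support. For integer $s$ and $p>1$, (4) follows from a bound on $\|\nabla^s\zeta\|_p$, with $g$ a multiple of the maximal function of $|\nabla^s\zeta|$ (see [7]).

b. The class $\mathscr G_s(M)$ consists of the densities for which, for every $m$, any $m$ disjoint balls include one with $e(B)\le Mm^{-1-s/d}$. Up to the value of $M$, it contains the classes of Theorem 2 below. For $s<\ell+1$ it also contains every sum of smooth bumps with weights $O(i^{-1-s/d})$, whatever their positions and widths.

The local rule is as follows. Let $L\ge4$ be a power of two, let $k$ run through $L,2L,4L,\dots,L^3$, and put

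$$\lambda_k=(L/k)^{3/4},\qquad J_k(x)=[\hat f_k(x)-\lambda_kW_k(x),\ \hat f_k(x)+\lambda_kW_k(x)].$$

Take the longest initial string $J_L(x),J_{2L}(x),\dots$ whose members have a common point. Let $\hat k(x)$ be the index of its first shortest member, and put $f^L(x)=\hat f_{\hat k(x)}(x)$.

To choose $L$, compute $f^L$ from the first $\lceil n/2\rceil$ observations for every $L$ with $L^3<n/2$. Let $\mu'$ be the empirical measure of the remaining observations. Define $f_n^*$ as the $f^L$ that minimizes

$$\Delta_L=\max_Y\Big|\int_Yf^L-\mu'(Y)\Big|,$$

where $Y$ runs through the sets $\{f^{L'}>f^{L''}\}$.

Below, $c,C,A,M_0$ are positive constants depending only on $d,\ell,K,\kappa$ and, where these occur, on $s,q$. Constants implied by $O$ and $\asymp$ may depend on any fixed quantity. Our results are the following.

**Theorem 1** *For every density $f$ and $2\le k<n/A$,*

$$E\|\hat f_k-f\|_1\le C\big(k^{-1/2}+\omega(Ak/n)\big).\tag{5}$$

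*Suppose further that $\ell=1$, $K$ is uniform, $0<\gamma<2/d$ and $k_n=\lceil n^{2\gamma/(1+2\gamma)}\rceil$. Then, for every density $f$,*

$$E\|\hat f_{k_n}-f\|_1=O(n^{-\gamma/(1+2\gamma)})\quad\text{if and only if}\quad\omega(t)=O(t^\gamma)\ \ (t\to0).\tag{6}$$

**Theorem 2** *Suppose that $s\le2$, or that $q$ is an integer with $q(\lceil s\rceil-1)\le\ell$. For $M\ge M_0$,*

$$\min_k\sup_{f\in\mathscr F_{s,q}(M)}E\|\hat f_k-f\|_1\asymp n^{-s/(2s+\max\{d,\ s+d/q\})}.\tag{7}$$

*The minimax risk on this class, over all estimates, is of order $n^{-s/(2s+d)}$. Thus a single nonrandom $k$ attains the optimal rate if and only if $p\ge1$.*

*On the other hand, for each $n$ and each bounded kernel of bounded support, the class contains a density for which the ordinary kernel estimate has $L_1$ error at least $1/4$, for every sample and every bandwidth.*

**Theorem 3** *For all $s,M>0$ and all sufficiently large $n$,*

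$$\sup_{f\in\mathscr G_s(M)}E\|f_n^*-f\|_1\le CM^{d/(2s+d)}n^{-s/(2s+d)}.\tag{8}$$

*If $s<\ell+1$ and $M\ge M_0$, no estimate improves (8) by more than a constant factor, whereas*

$$\min_k\sup_{f\in\mathscr G_s(M)}E\|\hat f_k-f\|_1\asymp n^{-s/(3s+d)}.\tag{9}$$

*The lower bound in (9) is attained by one density, independent of $n$ and $k$.*

Statement (6) covers every rate exponent below the classical $2/(4+d)$. For $d=q=1$, the exponent in (7) is Chen's. If $s<d$, it improves with $q$ and becomes optimal at $q=d/(d-s)$. For example, take $d\ge3$, $s=2$ and $1<p<d/2$. Theorem 2 then gives the rate $n^{-2/(4+d)}$ for the trimmed estimate of [1] at every Student density, however heavy its tail.

The rate in (8) is classical for smooth densities of bounded support. On all of $R^d$, Goldenshluger and Lepski [8] obtain it adaptively, up to logarithms, under a tail condition. On the line, the piecewise polynomial estimate of [9] already gives bounds free of logarithms and of tail conditions. Theorem 3 obtains such a bound in every dimension from nearest neighbors.

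Several ideas below are borrowed. Lemma 1 is a variant of Stone's cone argument [10]. Measuring smoothness by local approximation on disjoint cells goes back to Birman and Solomyak [11] and to Brudnyi. Kerkyacharian and Picard [12] proved an analogue of (6) for kernel estimates, in terms of Besov spaces. The intersection rule is Goldenshluger and Nemirovski's form [13] of Lepski's method, and level-dependent thresholds are a familiar way of removing logarithms in wavelet estimation. The choice of $L$ is the minimum distance method of Yatracos, as developed in [14].

**Proof of Theorem 1** For $0<u<1$, let $r_u(x)$ be the least $r$ with $\mu(B(x,r))=u$, and write

$$B_u(x)=B(x,r_u(x)),\qquad w_u(x)=r_u(x)^{-d}\mu(\tfrac12B_u(x)).$$

We have $|r_u(x)-r_u(y)|\le|x-y|$. Define $\omega(t,\eta)$ as in (3), with $\min(\eta,e(B_i))$ in place of $e(B_i)$. We shall often use the fact that a ball contracted towards one of its points stays inside the original ball. The first lemma takes the place of a tail condition.

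**Lemma 1** *Let $\mathscr B$ be a family of balls, each of probability at most $t$, and let $V=\bigcup_{B\in\mathscr B}\frac12B$.*

*a. If all members meet a ball $B_0$ and are no smaller than $B_0$, then $\mu(V)\le Ct$.*

*b. If $\mathscr B$ has at most $N$ pairwise disjoint members, then $\mu(V)\le CNt$.*

*c. For every Borel set $S$, $\int_Sw_u\le C\mu\big(\bigcup_{x\in S}\frac12B_u(x)\big)$.*

*Proof.* In a and b we may take $\mathscr B$ finite, since $V$ is a countable union of the half-balls.

In a, each member contains a ball congruent to $B_0$ and lying in $3B_0$. Hence some set of at most $C$ points meets every member, and we may assume that all members contain the origin. Write them as $B(rz,r)$ with $|z|<1$. Divide them into at most $C$ groups, within each of which the vectors $z$ differ by at most $1/2$. If $B(r^*z^*,r^*)$ is the largest ball of a group, every ball of that group satisfies

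$$B(rz,r/2)\subset B(rz^*,r)\subset B(r^*z^*,r^*).$$

This proves a.

For b, remove the smallest member together with all members meeting it, and repeat. There are at most $N$ steps, and a applies to each.

For c, note that $y\in\frac12B_u(x)$ implies $|x-y|<r_u(y)$ and $r_u(x)>\frac23r_u(y)$. For fixed $y$, the integral of $r_u(x)^{-d}$ over such $x$ is therefore at most $C$. Fubini's theorem completes the proof. ∎

**Lemma 2** *There is a constant $A\ge4$ with the following property. For $0<t<1/A$, one can partition $R^d$ into Borel sets $S,G_1,\dots,G_m$, with $m\le1/t$, and find balls $D_i\supset G_i$ of radii $\rho_i$ and polynomials $P_i$ such that, writing $e_i=\int_{D_i}|f-P_i|$ and $h_i=t\rho_i^{-d}$:*

*a. $e_i\le t$, $|P_i|\le Ch_i$ on $D_i$, and $\sum_i\min(\eta,e_i)\le C\omega(At,\eta)$ for all $\eta>0$.*

*b. For $x\in G_i$ and $t/4\le u\le2t$, we have $B_u(x)\subset D_i$, $r_u(x)\ge c\rho_i$ and $\mu(\frac12B_u(x))\ge2\kappa u$.*

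*c. For $u\le2t$ and $0<\lambda\le1$, we have $\int_S(f+w_u)\le C\omega(At,\lambda t)/\lambda$.*

*Proof.* Choose $\theta>0$ such that $\int_{B/9}|P|\ge\theta\int_B|P|$ for all $B$ and $P$, and put $A=1+3/\theta$. Call $x$ regular if $e(B_{At}(x))\le\kappa t/8$. Let $x$ be regular, and let $P$ be the best polynomial on $B=B_{At}(x)$. Then $\int_B|P|$ lies between $(A-1)t$ and $(A+1)t$, so

$$\mu(\tfrac19B)\ge\theta(A-1)t-t=2t,\qquad\sup_B|P|\le Ct/|B|.$$

Choose a maximal set of regular points $x_i$ such that the balls $\frac19D_i$ are disjoint, where $D_i=B_{At}(x_i)$. There are at most $1/(2t)$ of them. Let $P_i$ be the best polynomial on $D_i$.

By maximality, every regular $x$ satisfies, for some $i$,

$$9|x-x_i|<r_{At}(x)+\rho_i\le2\rho_i+|x-x_i|.$$

Hence $x\in\frac14D_i$. Let the $G_i$ be the balls $\frac14D_i$ made disjoint, and let $S$ be the complement of their union. Then $S$ contains no regular point.

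By Lemma 1a and the disjointness of the balls $\frac19D_j$, each $D_i$ meets at most $C$ balls $D_j$ that are no smaller than itself. Taking the $D_i$ in decreasing order of radius, we can thus sort them into at most $C$ disjoint families. This proves a.

In b, the inequality $\mu(\frac19D_i)\ge2t$ gives $r_u(x)\le(\frac14+\frac19)\rho_i$, so $B_u(x)\subset D_i$. Since $3\kappa\le1$, for small $c$ we have $\mu(B(x,c\rho_i))\le Cc^dt+\kappa t/8<t/4$. Moreover,

$$\mu(\tfrac12B_u(x))\ge3\kappa(u-e_i)-e_i\ge3\kappa u-\kappa t/4\ge2\kappa u.$$

Finally, if $N$ of the balls $B_{At}(x)$ with $x\in S$ are disjoint, then $N\kappa\lambda t/8\le\omega(At,\lambda t)$. So c follows from parts b and c of Lemma 1. ∎

Now let $2\le k<n/A$ and $t=k/n$, and take this partition. For each $x$, the variable $U_k=\mu(B(x,a_k(x)))$ is the $(k+1)$-th order statistic of $n$ uniform variables. In particular, its law does not depend on $x$. Given $U_k=u$, we have $a_k(x)=r_u(x)$, and the $k$ nearest observations, in random order, are independent with law $\mu(\cdot\mid B_u(x))$.

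Put $Z_k=k/(nU_k)$. The moments of the beta law and Chernoff's bound for the binomial law give

$$EZ_k=1,\qquad\operatorname{Var}Z_k\le\frac1{k-1},\qquad P(|Z_k-1|>\lambda)\le2\exp(-ck\lambda^2)\quad(0<\lambda\le1).\tag{10}$$

Also $E(W_k(x)\mid U_k)=Z_kw_{U_k}(x)$, and $|\hat f_k|\le CW_k$ by (2).

Let $j=k$; when $k\ge4$ is even, we also allow $j=k/2$. Let $I(x)$ be the indicator of $t/4\le U_j\le2t$. Conditioning on $U_j$ and integrating first over $x$, we get from Lemma 1c, (10) and the Cauchy–Schwarz inequality

$$E\int W_j\le C,\qquad E\int(f+W_j)(1-I)\le C\exp(-ck).\tag{11}$$

In the same way, Lemma 2 gives

$$E\int_S(f+W_j)I\le C\omega(At,\lambda t)/\lambda,\qquad W_jI\le Ch_i\ \text{ on }G_i.\tag{12}$$

For $x\in G_i$, put $b(x)=|f(x)-P_i(x)|+Ce_i\rho_i^{-d}$, with $C$ large. Then

$$\int_{G_i}b\le Ce_i,\qquad h_i|G_i|\le Ct,\qquad\sum_ih_i|G_i|\le C.\tag{13}$$

**Lemma 3** *Let $x\in G_i$ and $0<\lambda\le1$. With probability at least $1-C\exp(-ck\lambda^2)$,*

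$$W_k(x)\ge\kappa h_i\quad\text{and}\quad|\hat f_k(x)-f(x)|\le b(x)+\kappa\lambda h_i/2.$$

*Proof.* By (10), we may condition on a value $U_k=u\in[t/2,2t]$ for which $|Z_k-1|$ is at most a small multiple of $\lambda$. Write $r=r_u(x)$.

By Lemma 2b, $N_k(x)$ is binomial with success probability at least $2\kappa$. So $N_k(x)\ge\kappa k$, except with probability at most $\exp(-2\kappa^2k)$. In that case $W_k(x)\ge\kappa h_i$ and $\hat f_k(x)=Z_kY$, where $Y$ is the mean of $ur^{-d}K((X-x)/r)$ over the $k$ neighbors $X$.

These terms are independent and bounded by $Ch_i$. Their expectation is $r^{-d}\int K((y-x)/r)f(y)\,dy$. Since $K$ reproduces $P_i$, it differs from $f(x)$ by at most $b(x)$. Hoeffding's inequality finishes the proof. ∎

On $G_i$ we have $|\hat f_k-f|I\le b+Ch_i$. Integrating the tail bound of Lemma 3 therefore gives

$$E|\hat f_k(x)-f(x)|I(x)\le b(x)+Ch_ik^{-1/2}.$$

Integrate over the $G_i$, using (13) and Lemma 2a, and add (11) and (12) with $\lambda=1$. This proves (5), and with it the sufficiency in (6).

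We turn to the necessity. Let $K$ be uniform and $\ell=1$, and assume the left side of (6). On the positive numbers use the metric $\varrho(a,a')=\min(1,|\log(a/a')|)$. It satisfies

$$(1-a)_+\le\varrho(a,1)\le2|a-1|.$$

Put

$$f_u(x)=u/|B_u(x)|,\qquad\delta_u=\varrho(f_u,f),\qquad\alpha_u(x)=e(B_u(x))/u,$$

with $\delta_u=1$ where $f=0$. For $h\ge0$, let $T_uh(x)=u^{-1}\int_{B_u(x)}h\,d\mu$. Lemma 1b with $N=1$ shows that $\mu\{x:y\in B_u(x)\}\le Cu$ for every $y$. Hence

$$\int T_uh\,d\mu\le C\int h\,d\mu.\tag{14}$$

The argument has four steps.

*Step 1.* We show that

$$\int\delta_u\,d\mu=O(u^\gamma)\qquad(u\to0).\tag{15}$$

Let $k=k_n$ and $t_n=k_n/n$, so that $t_n^\gamma\asymp k^{-1/2}\asymp n^{-\gamma/(1+2\gamma)}$. The value $\hat f_k(x)$ is either $0$ or $Z_kf_{U_k}(x)$. In both cases

$$f\,\delta_{U_k}\le2|\hat f_k-f|+2f|Z_k-1|.$$

Thus the mean of $\int\delta_u\,d\mu$ under the law of $U_k$ is $O(t_n^\gamma)$. By (10), $|Z_k-1|\le2k^{-1/2}$ with probability at least $1/2$. So (15) holds along a sequence $u_n=t_n(1+O(t_n^\gamma))$, and this sequence satisfies $u_{n+1}/u_n=1+O(u_n^\gamma)$.

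Since $r_u$ increases with $u$, for $u'\le u\le u''$ we have

$$\delta_u\le\delta_{u'}+\delta_{u''}+\log(u''/u').$$

Every small $u$ lies between two consecutive terms of the sequence, and (15) follows.

*Step 2.* Put $\varepsilon=6^{-d}/2$, and call $x$ $v$-flat if $\int_{B_v(x)}|f-f_v(x)|\le\varepsilon v$. We show that

$$\mu\{x:x\text{ is not }v\text{-flat}\}=O(v^\gamma).\tag{16}$$

Let $u=Qv$, where $Q$ is a large constant. If $\delta_u(x)+\delta_v(x)<1$, then

$$\tfrac13\le f_u(x)/f_v(x)\le3,\qquad r_v(x)\le(3/Q)^{1/d}r_u(x).\tag{17}$$

As $r_u$ is Lipschitz, this gives $\varrho(f_u(x),f_u(y))\le CQ^{-1/d}$ for $y\in B_v(x)$. Therefore

$$\frac1v\int_{B_v(x)}|f-f_v(x)|=\frac2v\int_{B_v(x)}\Big(1-\frac{f_v(x)}{f}\Big)_+d\mu\le2(\delta_v+\delta_u+T_v\delta_u)(x)+CQ^{-1/d}.$$

The left side is at most $2$, so the inequality also holds when $\delta_u(x)+\delta_v(x)\ge1$. Fix $Q$ with $CQ^{-1/d}\le\varepsilon/2$. Then (16) follows from (14), (15) and Markov's inequality.

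*Step 3.* We show that $H(v)=\int\alpha_v\,d\mu$ is $O(v^\gamma)$. Again let $u=Qv$, with a new large constant $Q$. Suppose that $x$ is $u$-flat and $\delta_u(x)+\delta_v(x)<1$. Write $R=r_u(x)$ and $a=f_u(x)$. By flatness, every ball in $B_u(x)$ of radius at least $R/6$ has mean density in $[a/2,3a/2]$, and so has probability at least $\varepsilon u$.

Fix a smooth probability density $\chi$ with support in $(1/6,1/3)$. For $y\in B(x,R/3)$, put

$$F(y)=\int\chi(r/R)\,\frac{\mu(B(y,r))}{|B(y,r)|}\,\frac{dr}R.$$

This is the convolution of $f$ with a smooth radial kernel of width $R/3$. The second derivatives of the kernel annihilate affine functions. Hence

$$a/2\le F(y)\le3a/2,\qquad|\nabla^2F(y)|\le CaR^{-2}\alpha_u(x).\tag{18}$$

Let $\bar\delta=u^{-1}\int_{\varepsilon u/2}^{2u}\delta_z\,dz$. We claim that, where $f(y)>0$,

$$\varrho(F(y),f(y))\le C\bar\delta(y).\tag{19}$$

Write $m(r)=\mu(B(y,r))$ and $m_0(r)=f(y)|B(y,r)|$.

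Suppose first that $f(y)\notin[a/4,4a]$. Then $\delta_z(y)\ge\log2$ for $m(R/6)<z<m(R/3)$. This interval lies in $[\varepsilon u,u]$ and has length at least $(3^{-d}-6^{-d}-\varepsilon)u\ge\varepsilon u$. So $\bar\delta(y)\ge c$, and (19) holds.

Suppose next that $f(y)\in[a/4,4a]$. Consider the plane region between the graphs of $m$ and $m_0$ over $[R/6,R/3]$. Its heights $z$ lie in $[\varepsilon u/2,2u]$. Its section at height $z$ lies between $r_z(y)$ and $m_0^{-1}(z)$, two numbers whose ratio is $(f(y)/f_z(y))^{1/d}$. The section therefore has length at most $R\delta_z(y)$. Computing the area in both ways gives

$$\int_{R/6}^{R/3}|m-m_0|\,dr\le Ru\,\bar\delta(y).$$

Hence $|F(y)-f(y)|\le Ca\bar\delta(y)$, and (19) is proved.

By (17), the ball $B=B_v(x)$ lies in $B(x,R/3)$. Let $P$ be the affine Taylor polynomial of $F$ at $x$. Its mean over $B$ is $F(x)$, so

$$\int_B|f-P|=2\int_B(f-P)_++|B|\,(F(x)-f_v(x)).$$

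Now $(f-P)_+\le f\varrho(F,f)+|F-P|$. Dividing by $v$ and using (17)–(19), we obtain

$$\alpha_v(x)\le C(\delta_v+\bar\delta+T_v\bar\delta)(x)+CQ^{-2/d}\alpha_u(x).$$

The points $x$ that we excluded have probability $O(v^\gamma)$, by (15) and (16), and $\alpha_v\le1$ there. Thus

$$H(v)\le O(v^\gamma)+CQ^{-2/d}H(Qv),$$

with $C$ independent of $Q$. Since $\gamma<2/d$, we can fix $Q$ with $CQ^{\gamma-2/d}\le1/2$. For small $v$ we then have $v^{-\gamma}H(v)\le O(1)+\frac12(Qv)^{-\gamma}H(Qv)$. As $H\le1$, iteration proves the assertion.

*Step 4.* Let $B_i$ be disjoint balls of probability at most $t$, and put $u=2t/\varepsilon$. By (16), those containing no $u$-flat point contribute $O(t^\gamma)$ to $\sum e(B_i)$.

Suppose that $B_i$ contains a $u$-flat point $x_0$. Its radius is less than $r_u(x_0)/6$. Otherwise it would contain a ball of that radius lying in $B_u(x_0)$, whose probability is at least $\varepsilon u=2t$. Thus $B_i\subset\frac13B_u(x_0)$.

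For each $x\in\frac13B_u(x_0)$ we have $r_u(x)\ge\frac23r_u(x_0)$, and hence $B_i\subset B_u(x)$. These points $x$ have probability at least $\varepsilon u$. Now integrate, with respect to $\mu$, the inequality

$$e(B_u(x))\ge\sum_{i:\,B_i\subset B_u(x)}e(B_i).$$

It follows that the balls containing a flat point contribute at most $H(u)/\varepsilon=O(t^\gamma)$. Theorem 1 is proved.

**Proof of Theorems 2 and 3** We begin with the upper bounds, for which two facts about the classes are needed. The first rests on a Sobolev–Poincaré inequality of a known kind (compare [15]). We include its proof, which uses Hedberg's device.

**Lemma 4** *Under the assumption of Theorem 2 on $s$ and $q$, we have $\mathscr F_{s,q}(M)\subset\mathscr G_s(CM)$. Every $f\in\mathscr F_{s,q}(M)$ satisfies $\omega(t)\le C(Mt^{s/d})^{\min(1,p)}$.*

*Proof.* Put $\sigma=p/2$, and let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. By its boundedness on $L_2$, the function $g^*=g+(\mathcal Mg^\sigma)^{1/\sigma}$ satisfies $\|g^*\|_p\le CM$. For a ball $B$ of radius $r$, put $\Gamma=\|g^*\|_{L_p(B)}$. We first prove that

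$$e(B)\le C\mu(B)^{1-1/q}\,\Gamma.\tag{20}$$

All points below are chosen outside the null set in (4).

For $y\in B$, let $D_j$ be $B$ contracted towards $y$ to the radius $r_j=2^{-j}r$. Let $m_j^\sigma$ be the mean of $(g^*)^\sigma$ over $D_j$. Then $m_{j+1}\le Cm_j$, and

$$m_j\le C\min\big(G(y),\,r_j^{-d/p}\Gamma\big),\qquad G=\big(\mathcal M((g^*)^\sigma1_B)\big)^{1/\sigma},\qquad\|G\|_p\le C\Gamma.$$

Choose $x_j\in D_j$ with $g^*(x_j)\le m_j$. As $D_0=B$, the point $x_0$ and the polynomial $P=P_{x_0}$ can be taken independent of $y$.

By (4), the mean of $|\zeta-P_{x_j}|^\sigma$ over $D_j$ is at most $(Cr_j^sm_j)^\sigma$. Equivalence of quasi-norms on polynomials, applied on $D_{j+1}$, gives $|P_{x_j}(y)-P_{x_{j+1}}(y)|\le Cr_j^sm_j$. Also $P_{x_j}(y)\to\zeta(y)$ for almost every $y$, again by (4). Hence

$$|\zeta(y)-P(y)|\le C\sum_j\min\big(r_j^sG(y),\,r_j^{-d/q}\Gamma\big)\le CG(y)^{p/q}\Gamma^{1-p/q}.$$

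It follows that $\|\zeta-P\|_{L_q(B)}\le C\Gamma$.

Put $\beta=\Gamma\mu(B)^{-1/q}$. In proving (20) we may assume that $\beta$ is small, because $e(B)\le\mu(B)$. If $q$ is an integer, or if $P\ge0$ on $B$, Hölder's inequality gives

$$\int_B|f-P^q|\le C\beta\mu(B).$$

This settles the case in which $P^q$ is a polynomial of degree at most $\ell$.

Now let $s\le2$, so that $P$ is affine, and put $a=(\mu(B)/|B|)^{1/q}$. Then $|P|\le Ca$ on $B$, and $r^sg^*(x_0)\le C\beta a$. Let $R=r\beta^{-1/2}$. If $\nabla P\ne0$, the ball of radius $R/2$ about $x_0-R\nabla P/|\nabla P|$ contains a point $y$ with $g(y)\le Cg^*(x_0)$. By (4),

$$0\le\zeta(y)\le Ca-R|\nabla P|/2+C\beta^{1-s/2}a.$$

So $r|\nabla P|\le C\beta^{1/2}a$. Since $P$ is close to $\zeta\ge0$ in $L_q(B)$, we get $P=a(1+O(\beta^{1/2}))$ on $B$. By Taylor's formula, $P^q$ is then within $C\beta a^q$ of an affine function on $B$. This proves (20).

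For disjoint balls $B_i$, write $\mu_i=\mu(B_i)$ and $\nu_i=\int_{B_i}(g^*)^p$, so that $\sum\mu_i\le1$ and $\sum\nu_i\le CM^p$. Among $m$ such balls, one has both $\mu_i\le2/m$ and $\nu_i\le CM^p/m$. By (20), it has $e(B_i)\le CMm^{-1-s/d}$.

Suppose finally that all $\mu_i\le t$. If $p\le1$, then

$$e(B_i)\le\mu_i^{1-p}e(B_i)^p\le Ct^{sp/d}\nu_i.$$

If $p>1$, then $e(B_i)\le Ct^{s/d}\mu_i^{1-1/p}\nu_i^{1/p}$. Summing over $i$, with Hölder's inequality in the second case, gives the bound on $\omega$. ∎

**Lemma 5** *Let $s<\ell+1$, and let $f(x)=\sum_ic_i\rho_i^{-d}\varphi_i((x-z_i)/\rho_i)$ be a density. Suppose that $|c_i|\le Mi^{-1-s/d}$, that each $\varphi_i$ is supported in the unit ball, and that its derivatives of orders $0,\dots,\ell+1$ are continuous and bounded by $1$. Then $f\in\mathscr G_s(CM)$, whatever the $z_i$ and $\rho_i$.*

*Proof.* Write $e_h$ for the quantity $e$ formed from a function $h$; it is subadditive in $h$. Put $\tau=d/(d+\ell+1)$. Then

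$$e_{\varphi_i}(B)^\tau\le C|B\cap B(0,3)|.$$

This is trivial if $B$ misses the unit ball. Otherwise it follows from Taylor's formula when the radius is at most $1$, and from $e_{\varphi_i}(B)\le C$ when it is larger.

Take $m$ disjoint balls $B_j$, and let $h$ be the sum of the first $m$ terms of the series. By scale invariance, and since $\tau(1+s/d)<1$,

$$\sum_je_h(B_j)^\tau\le C\sum_{i\le m}|c_i|^\tau\le Cm\,(Mm^{-1-s/d})^\tau,$$

$$\sum_je_{f-h}(B_j)\le\|f-h\|_1\le Cm\cdot Mm^{-1-s/d}.$$

By Markov's inequality, some ball has both $e_h$ and $e_{f-h}$ at most $CMm^{-1-s/d}$. ∎

For $f\in\mathscr G_s(M)$, the $m$-th largest value of $e$ in a disjoint family is at most $Mm^{-1-s/d}$. Hence, for all $t$ and $\eta$,

$$\omega(t,\eta)\le\sum_{m\ge1}\min(\eta,Mm^{-1-s/d})\le CM^{d/(s+d)}\eta^{s/(s+d)}.\tag{21}$$

Since $\omega(t)=\omega(t,t)$, we have $\omega(t)=O(t^\gamma)$ uniformly on $\mathscr G_s(M)$, with $\gamma=s/(s+d)$. By Lemma 4, the same holds on $\mathscr F_{s,q}(M)$ with $\gamma=s/\max\{d,s+d/q\}$. Taking $k=\lceil n^{2\gamma/(1+2\gamma)}\rceil$ in (5) gives the upper bounds in (7) and (9).

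Next we prove (8). Let $k$ be even, $4\le k<n/A$, $t=k/n$ and $0<\lambda\le1$. We claim that

$$E\int(f+W_k+W_{k/2})\,1\{|\hat f_k-f|>\lambda W_k\}\le C\exp(-ck\lambda^2)+C\omega(At,\lambda t)/\lambda.\tag{22}$$

By (11), (12) and the inequality $f\le b+Ch_i$ on $G_i$, it is enough to bound

$$\sum_i\int_{G_i}\Big(b+h_i\,P(|\hat f_k-f|>\lambda W_k)\Big).$$

By Lemma 3, the probability here is at most $C\exp(-ck\lambda^2)+1\{b>\kappa\lambda h_i/2\}$. From (13) and $e_i\le t$ we get

$$\int_{G_i}\big(b+h_i1\{b>\kappa\lambda h_i/2\}\big)\le C\min(t,e_i/\lambda).$$

Lemma 2a now gives (22).

Consider $f^L$ computed from $n$ observations, where $L^3<n/A$. Suppose that $f(x)$ lies in each of $J_L(x),\dots,J_k(x)$. The selected interval then meets $J_k(x)$ and is no longer than it, so

$$|f^L(x)-f(x)|\le3\lambda_kW_k(x).$$

In all cases the selected interval meets $J_L(x)$ and is no longer than it, so $|f^L|\le CW_L$. Recall that $\lambda_L=1$. Looking at the first interval that misses $f(x)$, if there is one, we find

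$$|f^L-f|\le3L^{-3/2}W_{L^3}+C\sum_k\lambda_k(f+W_k+W_{k/2})\,1\{f\notin J_k\}.$$

For $k=2^{-j}L^3$ we have

$$\lambda_k=2^{3j/4}L^{-3/2},\qquad k\lambda_k^2=2^{j/2},\qquad k\lambda_k=2^{-j/4}L^{3/2}.$$

Apply (11), (21) and (22). Both resulting series in $j$ converge, so for $f\in\mathscr G_s(M)$,

$$E\|f^L-f\|_1\le CL^{-3/2}+CM^{d/(s+d)}(L^{3/2}/n)^{s/(s+d)}.\tag{23}$$

For large $n$ there is an admissible $L$ with $L^{-3/2}$ within a fixed factor of $M^{d/(2s+d)}n^{-s/(2s+d)}$. For this $L$, (23) is the bound in (8). Using half of the sample changes only the constant.

Let $\hat L$ be the selected value. Splitting the integral according to the sign of $f^{\hat L}-f^L$, we have

$$\|f^{\hat L}-f^L\|_1\le2(\Delta_{\hat L}+\Delta_L)\le4\|f^L-f\|_1+4\max_Y|\mu'(Y)-\mu(Y)|.$$

There are at most $(\log_2n)^2$ sets $Y$, and they are independent of $\mu'$. By Hoeffding's inequality, the maximum has expectation at most $C(n^{-1}\log\log n)^{1/2}$, which is negligible. This proves (8). By Lemma 4, it also gives the upper bound on the minimax risk in Theorem 2.

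It remains to prove the lower bounds. For Theorem 3 we put $q=1$ in what follows. Choose a smooth $\phi\ge0$ such that

a. $\phi$ is supported in the unit ball,

b. $\phi$ is a positive constant on $B(0,1/2)$,

c. $f_0=\phi^q$ is a density.

A smooth function of compact support satisfies (4), with $P_x$ its Taylor polynomial and $g$ a multiple of the indicator of its support. So a finite mixture of translates and dilates of $f_0$, with disjoint supports and weights $m_i$, satisfies (4) with

$$\|g\|_p^p\le C\sum_im_i^{p/q}.\tag{24}$$

We treat four sources of error in turn.

*1. Arbitrary estimates.* Fix a smooth $\psi\ne0$, supported in the unit ball, with $\int\psi=0$ and $|\psi|\le1$. Place a number of order $h^{-d}$ of disjoint balls $B(z_i,h)$ in $B(0,1/2)$. For $a\le1/2$, consider the densities

$$f(x)=f_0(x)\Big(1+a\sum_i\pm\psi\big((x-z_i)/h\big)\Big).$$

Their $q$-th roots satisfy (4) with $g=C(1+ah^{-s})1_{B(0,1)}$. Hence they belong to $\mathscr F_{s,q}(M)$ if $a=cMh^s$ and $M\ge M_0$.

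Changing one sign moves $f$ by an amount of order $ah^d$ in $L_1$, and by at most $Ca^2h^d$ in squared Hellinger distance. Take $h=(M^2n)^{-1/(2s+d)}$, so that $na^2h^d=c^2$. By Assouad's lemma (see [14]), for large $n$ every estimate has maximal risk at least a constant times

$$a=cM^{d/(2s+d)}n^{-s/(2s+d)}.$$

This is the minimax lower bound in Theorem 2. By Lemma 4 with $q=1$, it is also that in Theorem 3.

*2. Small $k$.* Suppose that $f$ is a positive constant on a ball $2B$, and put $u_0=\mu(B)$. Let $x\in B$ and $k\le u_0n/8$. By Markov's inequality, $P(U_k>u_0)\le1/4$. Given $U_k=u\le u_0$, the neighbors are uniform on their ball. Hence $\hat f_k(x)/f(x)=Y/u$, where the law of $Y$ does not depend on $u$.

The density of $\log U_k$ at $\log u$ is

$$(k+1)\binom n{k+1}u^{k+1}(1-u)^{n-k-1},$$

which is at most $C\sqrt k$ by Stirling's formula. For small $c$ and every real $y$, we therefore have $P(|y/U_k-1|\le ck^{-1/2})\le1/4$. Integrating over $x\in B$ gives

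$$E\|\hat f_k-f\|_1\ge cu_0k^{-1/2}\qquad(k\le u_0n/8).\tag{25}$$

*3. Large $k$.* Let $f=\sum_im_if_0(\cdot-z_i)$. Place the centers so that $B(z_i,1)$ is at distance at least $R_i$ from the other unit balls, where

$$\|K\|_\infty|B(0,1)|R_i^{-d}\le m_i/2.$$

If $m_i\le k/(4n)$, then with probability at least $3/4$ the ball $B(z_i,1)$ holds at most $k$ observations. In that event $a_k\ge R_i$ on this ball, and the error there is at least $m_i/2$. Thus, for all $1\le k<n$,

$$E\|\hat f_k-f\|_1\ge\frac38\sum_{i:\ m_i\le k/(4n)}m_i.\tag{26}$$

For Theorem 2, put $v=k/(4n)$. Take $\lfloor v^{-p/q}\rfloor$ weights equal to $v$, and one more weight carrying the remaining mass. By (24), $f\in\mathscr F_{s,q}(M_0)$, and (26) is at least $c(k/n)^{sp/d}$. Combined with (25) for $f_0$, this gives the lower bound in (7) when $p\le1$. When $p>1$, that bound follows from item 1.

For Theorem 3, take $m_i$ proportional to $i^{-1-s/d}$, $i\ge1$. This density belongs to $\mathscr G_s(M_0)$ by Lemma 5, and it does not depend on $n$ or $k$. The bound (26) is at least $c(k/n)^{s/(s+d)}$, and (25) applies to the first bump. Hence its risk is at least $cn^{-s/(3s+d)}$ for all $n$ and $k$.

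*4. Kernel estimates.* Take

$$f=\tfrac12f_0+\tfrac12R^{-d}f_0((\cdot-z)/R)$$

with disjoint supports. By (24), $f\in\mathscr F_{s,q}(M_0)$ for every $R$.

There is $h_0$, depending only on the kernel, such that for bandwidths $h\ge h_0$ the absolute value of the estimate has integral at most $1/4$ over the unit ball. The error on that ball is then at least $1/4$.

For $h<h_0$, the estimate vanishes outside a set of volume $O(n)$. If $R$ is large enough, every such set carries at most half of the mass of the second component, and the error is again at least $1/4$. The proof of Theorems 2 and 3 is complete.

**Remark 1.** Theorem 1 also holds for the untrimmed estimate $\tilde f_k$, with the loss $\int\min(f,|\tilde f_k-f|)$. This loss is at most $\|\hat f_k-f\|_1$, and it suffices for Step 1. We have not treated the endpoint $\gamma=2/d$ of the necessity in (6), and the necessity is proved only for the stated $k_n$.

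**Remark 2.** Densities with jumps are covered as well. Let $d\ge2$, and suppose that $\zeta=f^{(d-1)/d}$ has total variation at most $M$. The Sobolev–Poincaré inequality for such functions gives $e(B)\le C\mu(B)^{1/d}|D\zeta|(B)$, and hence $\omega(t)\le CMt^{1/d}$. By (5), the rate $n^{-1/(d+2)}$ of [5] holds for the trimmed estimate with no bounds on $f$ or its support.

**References**

[1] Loftsgaarden, D. O. and Quesenberry, C. P., A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965), 1049–1051.

[2] Moore, D. S. and Yackel, J. W., Consistency properties of nearest neighbor density function estimators, Ann. Statist. 5 (1977), 143–154.

[3] Devroye, L. P. and Wagner, T. J., The strong uniform consistency of nearest neighbor density estimates, Ann. Statist. 5 (1977), 536–540.

[4] Chen Xiru, Uniform convergence rates of the nearest neighbor density estimates, J. Math. Res. Exposition 3 (1983), no. 1.

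[5] Zhao, P. and Lai, L., Analysis of KNN density estimation, IEEE Trans. Inform. Theory 68 (2022); arXiv:2010.00438.

[6] Devroye, L. and Györfi, L., Nonparametric Density Estimation: The $L_1$ View, Wiley, 1985.

[7] Bojarski, B. and Hajłasz, P., Pointwise inequalities for Sobolev functions and some applications, Studia Math. 106 (1993), 77–92.

[8] Goldenshluger, A. and Lepski, O., On adaptive minimax density estimation on $R^d$, Probab. Theory Related Fields 159 (2014), 479–543.

[9] Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L., Sample-optimal density estimation in nearly-linear time, Proc. 28th ACM–SIAM Symp. Discrete Algorithms (2017).

[10] Stone, C. J., Consistent nonparametric regression, Ann. Statist. 5 (1977), 595–620.

[11] Birman, M. Sh. and Solomyak, M. Z., Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967), 331–355.

[12] Kerkyacharian, G. and Picard, D., Density estimation by kernel and wavelets methods: optimality of Besov spaces, Statist. Probab. Lett. 18 (1993), 327–336.

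[13] Goldenshluger, A. and Nemirovski, A., On spatially adaptive estimation of nonparametric regression, Math. Methods Statist. 6 (1997), 135–170.

[14] Devroye, L. and Lugosi, G., Combinatorial Methods in Density Estimation, Springer, 2001.

[15] DeVore, R. A. and Sharpley, R. C., Maximal functions measuring smoothness, Mem. Amer. Math. Soc. 47 (1984), no. 293.

**Abstract**

We study the $L_1$ risk of the nearest neighbor density estimate on $R^d$, trimmed so as to be integrable. For every density, the risk is bounded by a multiple of $k^{-1/2}$ plus a modulus of smoothness taken over balls of probability of order $k/n$. For the uniform kernel and the matching $k_n$, this modulus characterizes the densities that attain any given rate exponent below $2/(4+d)$.

Suppose that $f^{1/q}$ has scale-invariant smoothness $s$, where either $s\le2$, or $q$ is an integer and the kernel has sufficient order. On sufficiently large balls of such densities, the best exponent for a single nonrandom $k$ is $s/(2s+\max\{d,s+d/q\})$. It equals Chen's exponent when $d=q=1$, and it is minimax exactly when $s+d/q\le d$. Kernel estimates with one bandwidth and a bounded kernel of bounded support are not uniformly consistent on these classes.

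A local, data-driven choice of $k$ attains the minimax rate $n^{-s/(2s+d)}$ on all of these classes, with no logarithmic factor and no separate assumption on support, moments or boundedness.
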